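# How Wide Must Vertical Thresholding Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider random design regression with $|Y|\le M$ and a known continuous design distribution, and expand the regression function in a warped wavelet basis. On the tree classes $\mathcal B^s\cap\mathcal A^\gamma$ with $1/2\le\gamma<s$, the rate associated with vertical thresholding is $(\log n/n)^{r}$, $r=2s/(2s+1)$, while the minimax rate is $n^{-r}$. We show that no vertical rule removes the logarithm, and we determine how much is gained by looking sideways. An estimator has *width* $L$ if each of its coefficients is computed from at most $L$ adaptively chosen vertical columns of the data. Under this restriction the minimax risk is of order $n^{-r}+(\log n/(n\log 2L))^{r}$ when $\mathcal B^s$ is defined by single coefficients, and of order $n^{-r}+(\log n/n)^{r}/\log 2L$ when it is defined by subtree energies. Removing the logarithm therefore takes width $n^{c}$ in the first case and $\exp\{c(\log n)^{r}\}$ in the second, even if the smoothness is known. When $L\to\infty$ and $\log L$ is of smaller order than its critical value, we also find the exact asymptotic constant. The upper bounds are attained by a simple tree-growing algorithm.

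**AMS subject classifications:** Primary 62G08, 62C20; secondary 62G20.

**Keywords:** Regression with random design, warped wavelets, vertical thresholding, information pooling, tree approximation, exact constants.

## 1. Introduction

A wavelet estimator has to decide which empirical coefficients are worth keeping, and it decides better if it may consult several coefficients at a time. On Besov balls the value of such pooling is well understood. Term-by-term rules attain the minimax rate when the smoothness is known (Donoho and Johnstone [17]). When it is unknown they do not, and Cai [11] showed that about $\log n$ coefficients must be pooled. Horizontal blocks of logarithmic or polylogarithmic length are enough: see Cai [10], Hall, Kerkyacharian and Picard [18] and, for the warped bases of Kerkyacharian and Picard [20], Chesneau [13].

A second tradition pools *vertically*, along the ancestors and descendants of a coefficient. It includes the vertical blocks of Averkamp and Houdré [4], the adaptive partitions of Binev et al. [5], the hard tree rule of Autin [2], and the family whose maxisets are compared by Autin, Freyermuth and von Sachs [3]. Its natural parameter spaces are the tree classes $\mathcal B^s$ of Cohen et al. [14]. Brutti [9] combined vertical thresholding with warped wavelets, and stated the squared-error rate $(\log n/n)^{2s/(2s+1)}$ on $\mathcal B^s\cap\mathcal A^\gamma$, $\gamma\ge1/2$, in probability and in expectation.

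The logarithm is not intrinsic to these classes. There are only exponentially many trees of a given size, so a global selection among trees can use a penalty with no logarithmic factor (see Birgé [6] and Akakpo [1]). The Besov theory suggests that a better vertical statistic, perhaps combined with short horizontal blocks, should do equally well.

We prove that it cannot. We let each coefficient use all its ancestors, all its descendants and the raw observations beneath it. It may do the same at $L-1$ further places of its own choosing, and may share a data-driven tuning parameter with the rest of its level. The gain is only a power of $\log L$. In particular, the block lengths that remove the whole logarithm on Besov balls remove only a power of $\log\log n$ on tree classes.

The closest earlier lower bound that we know is Cai's [11]. It concerns adaptation, it counts single coefficients, and its obstruction disappears at pools of size $\log n$. Ours holds for known smoothness, counts entire columns, and persists far beyond polylogarithmic widths. Unlike the comparisons in [2, 3], it is not tied to a family of thresholding statistics. Section 2 states the bound and gives an algorithm which matches it in order at every width, and in the leading constant at all diverging subcritical widths.

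## 2. Tree-Structured Estimation with Limited Width

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with $|Y_i|\le M$ and $f(x)=\mathbb E(Y\mid X=x)$. The distribution function $G$ of $X\in[0,1]$ is known and continuous, so that $U_i=G(X_i)$ is uniform. We write $\|\cdot\|$ for the norm of $\mathsf L^2(G)$.

Fix an orthonormal multiresolution analysis whose scaling function $\phi$ and wavelet $\psi$ are bounded and compactly supported, and periodize it. The wavelets $\psi_I$ are indexed by the dyadic intervals, or *nodes*, $I=2^{-j}[k,k+1)\subset[0,1)$, with level $j(I)=j$ and position $k$. The space $V_j$ spanned by $1$ and the $\psi_I$ with $j(I)<j$ is also spanned by the periodized scaling functions of level $j$. We have

$$f=\mathbb EY+\sum_I d_I\,\psi_I\circ G,\qquad \hat d_I=\frac1n\sum_{i=1}^nY_i\psi_I(U_i),\qquad \mathbb E\hat d_I=d_I .$$

Choose an integer $k_0$ and a power of two $w$ such that $[k_0,k_0+w]$ contains both $[0,1]$ and the support of $\psi$. The *window* of $I$ is $D_I=2^{-j}[k+k_0,k+k_0+w)$ modulo $1$. It carries $\psi_I$, and $I'\subset I$ implies $D_{I'}\subset D_I$.

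A *tree rooted at* $K$ is a finite set of nodes $I\subset K$ which contains, with each $I$, all the nodes from $I$ up to $K$. The empty set is allowed. If no root is named, it is $[0,1)$. The *outer leaves* of a nonempty tree are the nodes outside it whose parent belongs to it.

### 2.1. Tree Classes, Columns and a Lower Bound

Throughout the paper,

$$\tfrac12\le\gamma<s,\qquad p=\frac{2}{2s+1},\qquad r=1-\frac p2=\frac{2s}{2s+1}.$$

The size of $f$ below a node can be measured by either of

$$\nu_I^{(\infty)}=\max_{I'\subset I}|d_{I'}|,\qquad \nu_I^{(2)}=\Big(\sum_{I'\subset I}d_{I'}^2\Big)^{1/2}.$$

The first leads to the class $\mathcal B^s$ of [5, 14], recalled in [9, Section 2.1]. The second is the residual adopted for warped wavelets in [9, Section 2.2]. We treat both, and our proofs use no result of [9].

For $q\in\{2,\infty\}$ and fixed $R,R_0>0$, let $\mathcal M_q$ be the set of laws with design $G$ and $|Y|\le M$ such that

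$$\#\{I:\nu_I^{(q)}>\lambda\}\le (R/\lambda)^p\quad\text{for all }\lambda>0, \tag{1}$$

$$\sum_{j(I)\ge j}d_I^2\le R_0^2\,2^{-2\gamma j}\quad\text{for all }j\ge0. \tag{2}$$

These conditions describe balls of $\mathcal B^s$ and $\mathcal A^\gamma$, and $\mathcal M_2\subset\mathcal M_\infty$. We exclude $\gamma\ge s$ because a linear projection then attains $n^{-r}$.

The *column* at a node $K$ consists of the triples $(i,X_i,Y_i)$ with $U_i\in D_K$, the empirical coefficients of all ancestors of $K$, and the sample mean $\bar Y$. It determines the empirical coefficients of $K$ and of all its descendants. Fix any sequence of positive integers $B_n=n^{o(1)}$.

**Definition.** An estimator $\hat f=\hat\theta_*+\sum_I\hat\theta_I\,\psi_I\circ G$ has *width at most* $L$ if every $\hat\theta_I$ is obtained as follows.

1. At most $L$ columns, at nodes of level $j(I)$, are opened one after another. Each is chosen as a measurable function of the contents of the previous ones.
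2. The value $\hat\theta_I$ is a measurable function of these contents and of a tuning parameter $b_{j(I)}\in\{1,\dots,B_n\}$. This parameter is common to the level, and may be any measurable function of the whole sample.

All these functions may depend on $n$ and on the class, and those in which the columns enter may also depend on $I$. The statistic $\hat\theta_*$ is unrestricted.

Counting adaptive probes per output coordinate is an idea from local computation algorithms [21]. The wavelet rules of [2, 3, 9] have bounded width. A block rule with $L$ coefficients per block has width at most $L$, whatever the shape of the blocks and whether or not they overlap. The tuning parameter covers thresholds selected level by level from a grid of $n^{o(1)}$ values, for instance by cross-validation.

Our bounds involve the critical threshold

$$\tau_*=\kappa_*\sqrt{\frac{\log n}{n}},\qquad \kappa_*^2=2M^2\delta,\qquad \delta=\frac{r}{2\gamma}-\frac p2=\frac{s-\gamma}{\gamma(2s+1)},$$

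and the two functions

$$\Psi_2(\tau,\ell)=\frac{R^p}{r}\,\frac{\tau^{2r}}{\ell},\qquad \Psi_\infty(\tau,\ell)=\frac{\pi p/2}{\sin(\pi p/2)}\,R^p\Big(\frac{\tau^2}{\ell}\Big)^{r}.$$

**Theorem 2.1** *(Lower bound for limited width).* Let $q\in\{2,\infty\}$ and $0<\varepsilon<1$. There is a constant $h_0\ge1$ with the following property. If $L_n=n^{o(1)}$, then for all large $n$ and every estimator $\hat f$ of width at most $L_n$, some $\mathsf P\in\mathcal M_q$ satisfies

$$\mathsf P^{\otimes n}\Big\{\|\hat f-f\|^2\ge(1-\varepsilon)\,\Psi_q(\tau_*,\log_2L_n+h_0)\Big\}\ge1-\varepsilon .$$

The difficult functions are bursts of many small bumps. Together the bumps are easy to detect, but each one alone is just below the level of significance. Each hangs at the end of a random path of about $\log_2L$ zero coefficients. A rule that inspects one bump is then unlikely to find a second, while condition (1) charges only about $\log_2L$ nodes per bump for the concealment.

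### 2.2. An Algorithm of Prescribed Width

We keep the scheme of [5, 9], which thresholds a statistic and completes the result to a tree, and make two changes. The statistic is the value function of CART pruning [7, 16]. The completed tree may then grow for $\ell$ further generations on much weaker evidence, in the manner of Canny's hysteresis thresholding [12].

| | **Algorithm: Thresholding with $\ell$ Generations of Growth** |
|---|---|
| **Require** | Sample; maximal level $J$; threshold $\tau=\kappa\sqrt{\log n/n}$; penalty $A$; integer $\ell\ge0$ |
| 1 | Set $\Gamma_I=0$ for $j(I)\ge J$. Going upwards, set $\Gamma_I=(\hat d_I^{\,2}-A/n+\Gamma_{I^-}+\Gamma_{I^+})_+$, where $I^\pm$ are the children of $I$. |
| 2 | Let $\widehat{\mathcal T}_0$ be the smallest tree containing $[0,1)$ and all $I$ with $\Gamma_I>\tau^2$. |
| 3 | For $i=1,\dots,\ell$, obtain $\widehat{\mathcal T}_i$ by adding to $\widehat{\mathcal T}_{i-1}$ its outer leaves with $\Gamma_I>0$. |
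| **Return** | $\hat f_\ell=\bar Y+\sum_{I\in\widehat{\mathcal T}_\ell}\hat d_I\,\psi_I\circ G$ |

*Table 1. Given the empirical coefficients, the algorithm needs $O(2^J)$ operations.*

The estimator $\hat f_\ell$ has width at most $2^\ell$ and uses no data-driven tuning. Indeed, if $j(I)>\ell$, the decision on $I$ depends only on the coefficients at and below its $\ell$-th ancestor. These are revealed by the $2^\ell$ columns of level $j(I)$ inside that ancestor. If $j(I)\le\ell$, we open all columns of level $j(I)$.

Put

$$\rho_{n,2}(L)=n^{-r}+\frac{1}{\log_2(2L)}\Big(\frac{\log n}{n}\Big)^{r},\qquad \rho_{n,\infty}(L)=n^{-r}+\Big(\frac{\log n}{n\log_2(2L)}\Big)^{r}.$$

**Theorem 2.2** *(Performance of the growing tree).* Let $q\in\{2,\infty\}$. The following bounds hold for large $n$, uniformly over $\mathcal M_q$ and over $\ell$.

(a) Let $\kappa>\kappa_*$ and $J=\lceil \frac{r}{2\gamma}\log_2n\rceil$. There are constants $A$ and $C$ such that, for $\ell\ge1$,

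$$\big(\mathbb E\|\hat f_\ell-f\|^2\big)^{1/2}\le\Psi_q(\tau,\ell)^{1/2}+Cn^{-r/2}.$$

(b) Let $\beta>0$, $\kappa^2>2M^2(1+\beta)$ and $J=\lfloor\log_2(n/\log^2n)\rfloor$. There are constants $A=A(M,\kappa,\beta)$ and $C$ such that, for $\ell\ge0$,

$$\mathsf P^{\otimes n}\big\{\|\hat f_\ell-f\|^2>C\rho_{n,q}(2^\ell)\big\}\le Cn^{-\beta},\qquad \mathbb E\|\hat f_\ell-f\|^2\le C\rho_{n,q}(2^\ell).$$

The estimator in (b) is universal, since it does not depend on $s,\gamma,q,R$ or $R_0$. To combine the two theorems, let $\mathcal R_{n,q}(L)$ be the infimum of $\sup_{\mathcal M_q}\mathbb E\|\hat f-f\|^2$ over estimators of width at most $L$.

**Theorem 2.3** *(Minimax risk as a function of the width).* Let $1/2\le\gamma<s$ and $q\in\{2,\infty\}$.

(i) There are $c,C>0$ such that, for all large $n$ and all $L\ge1$,

$$c\,\rho_{n,q}(L)\le\mathcal R_{n,q}(L)\le C\rho_{n,q}(L).$$

(ii) Let $L_n\to\infty$. If $\log L_n=o((\log n)^r)$, then

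$$\mathcal R_{n,2}(L_n)\sim\frac{2s+1}{2s}\,\frac{R^{p}}{\log_2L_n}\left(\frac{2M^2(s-\gamma)}{\gamma(2s+1)}\,\frac{\log n}{n}\right)^{r}.$$

If $\log L_n=o(\log n)$, then

$$\mathcal R_{n,\infty}(L_n)\sim\frac{\pi/(2s+1)}{\sin(\pi/(2s+1))}\,R^{p}\left(\frac{2M^2(s-\gamma)}{\gamma(2s+1)}\,\frac{\log n}{n\log_2L_n}\right)^{r}.$$

Three consequences describe how far the rate in [9] can be improved.

- At bounded width it cannot be improved by more than a constant, whatever statistic or shrinkage function is used.
- At width $(\log n)^a$, $a>0$, the best possible gain is of order $\log\log n$ on $\mathcal M_2$ and of order $(\log\log n)^r$ on $\mathcal M_\infty$.
- The rate $n^{-r}$ is attainable on $\mathcal M_2$ if and only if $\liminf\log L_n/(\log n)^r>0$. It is attainable on $\mathcal M_\infty$ if and only if $\liminf\log L_n/\log n>0$.

## 3. Discussion

The two definitions of $\mathcal B^s$ give the same rate for vertical rules, and the same rate for unrestricted estimators. Intermediate widths separate them. The factor $1/r=2/(2-p)$ in $\Psi_2$ is familiar from estimation over weak $\ell_p$ balls [19]. The sine in $\Psi_\infty$ arises because a bump may spread its energy over many coefficients, so that the node budget is shared between the bumps and the paths that hide them.

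Theorem 2.3 gives only the order of the risk when $L$ is bounded, and when $L$ reaches the critical range. Our estimator attains the exact constant using knowledge of $s$, $\gamma$ and $M$, and we do not know whether limited width allows adaptation at that precision. The assumption $\gamma\ge1/2$ is the one made in [9]. It enters the lower bound through Lemma 4.4, where it ensures that coarse empirical coefficients do not reveal the bumps through their higher moments.

## 4. Proofs for Section 2

Constants $c,C$ may depend on the wavelet and on the fixed parameters, but not on $n$, $L$, $\ell$ or the law. We drop the superscript $\otimes n$. We use the matrix Chernoff inequality [22, Theorem 1.1] in the following form. If $v_1,\dots,v_n\in\mathbb R^d$ are i.i.d., $\mathbb Ev_1v_1^{\top}=\mathrm{Id}$, $|v_1|^2\le\Lambda$ and $0<\eta<1$, then

$$\mathsf P\Big\{\Big\|\frac1n\sum_i v_iv_i^\top-\mathrm{Id}\Big\|_{\rm op}>\eta\Big\}\le2d\exp\Big(-\frac{\eta^2n}{3\Lambda}\Big). \tag{3}$$

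The functions $\Psi_q$ come from two elementary integrals. With $\Phi_\mu(t)=t^2\mu^2/(t^2+\mu^2)$,

$$\int_0^\infty\min(\tau^2,R^2x^{-2/p})\,dx=\frac{R^p\tau^{2r}}{r},\qquad \int_0^\infty\Phi_\mu(Rx^{-1/p})\,dx=\frac{\pi p/2}{\sin(\pi p/2)}R^p\mu^{2r}. \tag{4}$$

### 4.1. Proof of Theorem 2.1

Fix $0<\eta<1/2$ and $0<\kappa<\kappa_*$, and put $\tau=\kappa\sqrt{\log n/n}$. Choose $0<\sigma<M$ and exponents $\alpha,\alpha'$ with

$$\frac{\kappa^2}{2\sigma^2}<\alpha'<\alpha-\frac p2,\qquad \alpha<\frac r{2\gamma}\le r. \tag{5}$$

Write $L=L_n$, $j=\lfloor\alpha\log_2n\rfloor$ and $h=\lfloor\log_2L\rfloor+h_0$. The integer $h_0$ is taken large enough for Lemma 4.1 below, and large enough that $2wL2^{-h}\le\eta^2/2$. Note that $h=o(\log n)$.

**The prior.** Call a node of level $j$ a *slot* if its position is a multiple of $w$. The windows of the slots are disjoint, and each node of level $j-h$ contains $2^h/w$ slots.

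Let $m$, amplitudes $a_1,\dots,a_m>0$ and positive integers $k_1,\dots,k_m$ be given. From the nodes of level $j-h$ form $N=\lfloor2^{j-h}/m\rfloor$ disjoint *runs* of $m$ consecutive nodes. If a slot $K$ lies in the $t$-th node of a run, let $S_K$ consist of the first $k_t$ nodes $I\subset K$ in breadth-first order. Set

$$g_K=a_t\sum_{I\in S_K}\psi_I,\qquad a_I=a_t\quad(I\in S_K).$$

Choose a run uniformly at random. In each of its $m$ nodes choose one slot, uniformly and independently. The chosen slots $K$, and the nodes of their sets $S_K$, are called *active*. Put

$$g=\sum_{K\text{ active}}g_K,\qquad f=g\circ G,\qquad \mathcal E=\|f\|^2=\sum_{t=1}^mk_ta_t^2 .$$

**Lemma 4.1.** Let $h_0$ be large enough in terms of $\eta$ and $p$. For large $n$ the parameters can be chosen so that

$$m=n^{p/2+o(1)},\qquad k_t\le C\log n,\qquad k_ta_t^2\le\tau^2,$$

every realization satisfies (1), and $\mathcal E\ge(1-\omega(\eta))\Psi_q(\tau,h)$. Here $\omega$ depends only on $p$ and $q$, and $\omega(\eta)\to0$ as $\eta\to0$.

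We first deduce the theorem. All nonzero coefficients lie between levels $j$ and $j+O(\log\log n)$, and $\mathcal E\le m\tau^2=n^{-r+o(1)}$. Since $2\gamma\alpha<r$, condition (2) holds for large $n$. The bumps have disjoint supports, so

$$\|g\|_\infty\le C2^{j/2}\max_ta_t\sqrt{k_t}\le C\tau2^{j/2}\to0 .$$

Let $W$ be the sum of three independent variables with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$, where $a=(M-\sigma)/3$. This density is symmetric and $C^1$, and has finite Fisher information. Define $\mathsf P_g$ by

$$Y=\sigma\zeta+W,\qquad \mathsf P_g\{\zeta=\pm1\mid X\}=\tfrac12\big(1\pm g(U)/\sigma\big),$$

with $X\sim G$ and $W$ independent of $(X,\zeta)$. Then $\mathsf P_g\in\mathcal M_q$. We write $\mathsf P_K$ for $\mathsf P_{g_K}$, and $\mathsf P_0$ for the law with $g=0$.

Fix an estimator of width at most $L$. Let $\hat\theta_I^{\,b}$ be its output at $I$ when the tuning parameter equals $b$. For $j(I)\ge j$, say that $I$ *touches* the slot $K$ if some column opened for $I$ sits in a node of level $j$ whose window meets $D_K$. This does not depend on $b$, and $I$ touches at most $2L$ slots.

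For a level $i\ge j$ and a run $\varrho$, let $\Sigma_{i,b,\varrho}$ be the sum of $(\hat\theta^{\,b}_{I})^2$ over the nodes of level $i$ that touch no slot of $\varrho$. For $I\in S_K$, with $K$ in the run $\varrho$, define

$$F_I=\bigcup_{b\le B_n}\big\{|\hat\theta_I^{\,b}|>\eta a_I,\ \ \Sigma_{j(I),b,\varrho}\le4\mathcal E\big\},\qquad \pi_I=\frac{w2^{-h}a_I^2}{N\mathcal E}.$$

The weights $\pi_I$ sum to $1/N$ in each run, and hence to $1$ in total.

**Step 1: few of the events $F_I$ occur.** Fix the sample, a level $i$ and a value $b$. Let $\Sigma$ be the sum of $(\hat\theta^{\,b}_I)^2$ over the whole level.

If $\Sigma\le8\mathcal E$, the nodes of level $i$ with $|\hat\theta^{\,b}_I|>\eta a_I$ have total weight at most $8/(\eta^2N)$.

Suppose instead that $\Sigma>8\mathcal E$. A node touches at most $2L$ runs, so $\sum_\varrho(\Sigma-\Sigma_{i,b,\varrho})\le2L\Sigma$. Hence at most $4L$ runs have $\Sigma_{i,b,\varrho}\le4\mathcal E$, and their total weight is at most $4L/N$.

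Summing over $b$ and over the $O(\log\log n)$ relevant levels gives, for every sample,

$$\sum_I\pi_I\mathbf 1_{F_I}\le \frac{C B_n(\eta^{-2}+L)\log\log n}{N}=n^{-(\alpha-p/2)+o(1)}. \tag{6}$$

**Step 2: a single bump is missed.** We use a change of measure of the kind employed in [8, 11]. If we include the $\zeta_i$ and $W_i$ in the sample, the log-likelihood ratio of $\mathsf P_K$ to $\mathsf P_0$ is $\sum_i\log(1+\zeta_ig_K(U_i)/\sigma)$. Since $\|g_K\|_\infty\to0$, its mean under $\mathsf P_K$ is

$$(1+o(1))\frac{n\|g_K\|_2^2}{2\sigma^2}\le(1+o(1))\frac{\kappa^2}{2\sigma^2}\log n,$$

and its variance is $O(\log n)$. By (5) and Chebyshev's inequality it exceeds $\alpha'\log n$ with probability $o(1)$, uniformly in $K$. Thus $\mathsf P_K(F_I)\le n^{\alpha'}\mathsf P_0(F_I)+o(1)$, and (6) gives

$$\sum_K\sum_{I\in S_K}\pi_I\,\mathsf P_K(F_I)=o(1). \tag{7}$$

**Step 3: the other bumps do not help.** Fix $I\in S_K$ and a realization $g$ in which $K$ is active. Let $D$ be the union of the windows of the other active slots. Let $\mathcal G_D$ be the $\sigma$-field generated by the list of triples $(i,X_i,Y_i)$ with $U_i\notin D$, by $\bar Y$, and by all empirical coefficients of level less than $j$. Lemma 4.4, proved in Section 4.4, states that

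$$\sup_{F\in\mathcal G_D}|\mathsf P_g(F)-\mathsf P_K(F)|=o(1)\quad\text{uniformly in }K\text{ and }g. \tag{8}$$

Let $O_I$ be the event that $I$ touches another active slot. The procedure of any node of level at least $j$ can be carried out from $\mathcal G_D$ until it first asks for a column that touches one of those slots. All those slots belong to the run $\varrho$ of $K$. It follows that $O_I$, the outputs $\hat\theta_I^{\,b}\mathbf 1_{O_I^c}$ and the sums $\Sigma_{j(I),b,\varrho}$ are $\mathcal G_D$-measurable. Hence $F_I\cup O_I\in\mathcal G_D$, and (8) yields

$$\mathsf P_g(F_I)\le\mathsf P_K(F_I)+\mathsf P_K(O_I)+o(1).$$

Now average over the other active slots, given that $K$ is active. The law $\mathsf P_K$ does not depend on them. Each slot other than $K$ is active with conditional probability at most $w2^{-h}$, so the average of $\mathsf P_K(O_I)$ is at most $2Lw2^{-h}\le\eta^2/2$.

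Put $\Delta=\mathcal E^{-1}\sum_{I\text{ active}}a_I^2\mathbf 1_{F_I}$. Under the joint law of $g$ and the sample, (7) gives, for large $n$,

$$\mathbb E\Delta=\sum_I\pi_I\,\mathsf P\{F_I\mid I\text{ active}\}\le\eta^2/2+o(1)\le\eta^2 .$$

**Step 4: the loss.** If $\|\hat f\|^2>4\mathcal E$, then $\|\hat f-f\|^2\ge\mathcal E$. Otherwise $\Sigma_{i,b_i,\varrho}\le4\mathcal E$ for all $i$ and $\varrho$, so $|\hat\theta_I|\le\eta a_I$ at every active node for which $F_I$ fails. In both cases

$$\|\hat f-f\|^2\ge(1-\eta)^2(1-\Delta)\mathcal E .$$

By Markov's inequality, some realization $g$ has $\mathsf P_g\{\Delta\le\eta\}\ge1-\eta$. On this event the loss is at least

$$(1-\eta)^3(1-\omega(\eta))(\kappa/\kappa_*)^{2r}\,\Psi_q(\tau_*,\log_2L+h_0).$$

None of the error terms depends on the estimator. Taking $\eta$ small and $\kappa$ close to $\kappa_*$ proves the theorem. ∎

#### 4.1.1. Proof of Lemma 4.1

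Let the *trunk* be the set of nodes of level at most $j-h$ that meet the chosen run. It has at most $m2^{-i}+2$ nodes at level $j-h-i$. Below the trunk, the $t$-th bump gives $h-1+k_t$ nodes a nonzero value of $\nu^{(q)}$. These are the $h$ nodes on the path down to its slot $K$, and the rest of $S_K$.

*The case $q=2$.* Put $x_*=(R/\tau)^p$ and

$$m=\Big\lfloor \frac{x_*}{\eta h}\Big\rfloor,\qquad k_t=1,\qquad a_t=(1-\eta)^{1/p}\min\{\tau,R(th)^{-1/p}\}.$$

Below the trunk, the number of nodes with $\nu_I^{(2)}>\lambda$ is $h\,\#\{t:a_t>\lambda\}\le(1-\eta)(R/\lambda)^p$.

A trunk node of level $j-h-i$ contains at most $\min(2^i,m)$ active slots. Since $p<2$ and $m$ grows polynomially, for large $n$

$$\sum_{I\in\text{trunk}}(\nu_I^{(2)})^p\le\tau^p\Big(m\sum_{i\ge0}2^{-ir}+2(j+1)m^{p/2}\Big)\le C_p\,m\tau^p\le\frac{C_pR^p}{\eta h}.$$

If $h_0\ge C_p\eta^{-2}$, at most $\eta(R/\lambda)^p$ trunk nodes have $\nu_I^{(2)}>\lambda$. This proves (1).

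For large $n$ we also have $h\le\eta x_*$, and monotonicity gives

$$h\mathcal E\ge(1-\eta)^{2/p}\int_{\eta x_*}^{x_*/\eta}\min(\tau^2,R^2x^{-2/p})\,dx .$$

By scaling, the ratio of this integral to the first integral in (4) depends only on $\eta$ and $p$. It tends to $1$ as $\eta\to0$.

*The case $q=\infty$.* Put $\mu=\tau/\sqrt h$, $x_*=(R/\mu)^p$ and $x_0=\eta x_*$. Define recursively

$$a_t=Rx_{t-1}^{-1/p},\qquad k_t=\lfloor\tau^2/a_t^2\rfloor,\qquad x_t=x_{t-1}+h+k_t,$$

and let $m$ be the first index with $x_m\ge x_*/\eta$.

For $t\le m$ we have $\eta^{2/p}h\le\tau^2/a_t^2\le\eta^{-2/p}h$. If $h_0\ge\eta^{-1-2/p}$, then $k_t\ge(1-\eta)\tau^2/a_t^2\ge1$. Moreover $k_t\le C\log n$, and $m$ is of order $x_*/h=n^{p/2+o(1)}$, with $m\le x_*/(\eta h)+1$.

The trunk has at most $2m+2(j+1)$ nodes. If also $h_0\ge4\eta^{-2}$, then for large $n$

$$\#\text{trunk}+h+\max_tk_t\le x_0 .$$

For $\lambda\ge a_1$ the set in (1) is empty. For $\lambda<a_1$, let $t$ be the last index with $a_t>\lambda$. Then

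$$\#\{I:\nu_I^{(\infty)}>\lambda\}\le\#\text{trunk}+x_t-x_0\le x_{t-1}=(R/a_t)^p\le(R/\lambda)^p .$$

Finally,

$$\frac{k_ta_t^2}{x_t-x_{t-1}}\ge\frac{(1-\eta)\tau^2}{h+\tau^2/a_t^2}=(1-\eta)\Phi_\mu(a_t).$$

Hence $\mathcal E\ge(1-\eta)\int_{\eta x_*}^{x_*/\eta}\Phi_\mu(Rx^{-1/p})\,dx$, and we conclude from (4) as before. ∎

### 4.2. Proof of Theorem 2.2

Write $\xi_I=\hat d_I-d_I$, and $\|c\|_S^2=\sum_{I\in S}c_I^2$ for any array $c$. In this section all trees consist of nodes of level less than $J$. In both parts of the theorem, $2^J\le n/\log^2n$ for large $n$ and $2^{-2\gamma J}\le Cn^{-r}$.

We need two lemmas. The first controls the noise, and the second bounds the energy that can lie beyond the reach of the growth step.

**Lemma 4.2.** Let $0<\epsilon<1$. There are a constant $A_0=A_0(M,\epsilon)$ and an event $\Omega$, with $\mathsf P(\Omega^c)\le Cn\,e^{-c\log^2n}$, such that the following holds. For every node $K$ of level less than $J$, the maximum $\Xi_K=\max_S\{\|\xi\|_S^2-A_0\#S/n\}$ over trees rooted at $K$ satisfies

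$$\mathsf P\big(\Omega\cap\{n\,\Xi_K>2M^2(1+\epsilon)x\}\big)\le e^{-x},\qquad x\ge0.$$

**Lemma 4.3.** Let $E_\ell(K)$ be the sum of $d_I^2$ over $I\subset K$ with $j(I)\ge j(K)+\ell$. Let $H_\ell$ be the supremum of $\sum_{K\in\mathcal K}\min\{\tau^2,E_\ell(K)\}$ over families $\mathcal K$ of disjoint nodes. Under (1), $H_\ell\le\Psi_q(\tau,\ell)$ for $\ell\ge1$, and $H_0\le R^p\tau^{2r}/r$.

We show first that the lemmas imply the theorem. Choose $\epsilon$ so that $\vartheta=\kappa^2/(2M^2(1+\epsilon)^2)$ exceeds $\delta$ in case (a), and exceeds $1+\beta$ in case (b). Take $A=4A_0+1+1/\epsilon$.

By induction on the level,

$$\Gamma_K=\max_S\{\|\hat d\|_S^2-A\#S/n\}, \tag{9}$$

where $S$ ranges over trees rooted at $K$. The maximum is attained by the set $\hat S_K$ of those $I\subset K$ for which $\Gamma>0$ at every node from $K$ to $I$.

Let $T$ consist of $[0,1)$ and the nodes of level less than $J$ with $\nu_I^{(\infty)}>n^{-1/2}$. It is a tree. Under (1), the $i$-th largest of the $\nu_I^{(q)}$ is at most $Ri^{-1/p}$. Therefore

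$$\sum_I\Phi(\nu_I^{(q)})\le\int_0^\infty\Phi(Rx^{-1/p})\,dx \tag{10}$$

for every nondecreasing $\Phi$ with $\Phi(0)=0$. Applying this to $\Phi(t)=\min(t^2,1/n)$, and using (1), (2) and (4), we get

$$\#T\le Cn^{p/2},\qquad \|d\|_{T^c}^2\le Cn^{-r}, \tag{11}$$

where $T^c$ includes the nodes of all levels outside $T$.

Let $\mathcal F=\{K\notin T:\Gamma_K>\tau^2\}$ be the set of false alarms. If $K\notin T$ and $S$ is rooted at $K$, then $\|d\|_S^2\le\#S/n$, and so

$$\|\hat d\|_S^2\le(1+\epsilon)\|\xi\|_S^2+(1+1/\epsilon)\#S/n .$$

Thus $\Gamma_K\le(1+\epsilon)\Xi_K$, and Lemma 4.2 gives

$$\mathbb E[\#\mathcal F\,\mathbf 1_\Omega]\le2^Jn^{-\vartheta}. \tag{12}$$

The tree $T^+=T\cup\widehat{\mathcal T}_0$ has at most $\#T+J\#\mathcal F$ nodes. Set $Q=\Xi_{[0,1)}+A\#T^+/n$, so that $\|\xi\|_T^2\le Q$.

Let $Z_0$ be the set of nodes of $T$ contained in a node with $\Gamma=0$. Let $Z$ be the set of nodes of $T$ that lie at least $\ell$ generations below an outer leaf of $\widehat{\mathcal T}_0$. By construction $T\setminus\widehat{\mathcal T}_\ell\subset Z_0\cup Z$. Hence $\|\hat f_\ell-f\|\le e_1+e_2+e_3+e_4$, where

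$$e_1=|\bar Y-\mathbb EY|+\|d\|_{T^c},\qquad e_2=\|\xi\|_{\widehat{\mathcal T}_\ell},\qquad e_3=\|d\|_{Z_0},\qquad e_4=\|d\|_Z .$$

*The term $e_2$.* Let $S^+$ be the union of the $\hat S_K$ over the outer leaves $K$ of $T^+$. Then $T^+\cup S^+$ is a tree. It contains $\widehat{\mathcal T}_\ell$, because every node added in step 3 has $\Gamma>0$. Since $\Gamma_K\ge0$,

$$A\#S^+/n\le\|\hat d\|_{S^+}^2\le2\|d\|_{T^c}^2+2\|\xi\|^2_{T^+\cup S^+}.$$

On the other hand, $\|\xi\|^2_{T^+\cup S^+}\le Q+A\#S^+/(4n)$. Together these give $e_2^2\le2Q+\|d\|_{T^c}^2$.

*The terms $e_3$ and $e_4$.* For any $K$, the set $T_K=\{I\in T:I\subset K\}$ is a tree rooted at $K$. By (9),

$$\|d\|_{T_K}\le\Gamma_K^{1/2}+(A\#T_K/n)^{1/2}+\|\xi\|_{T_K}. \tag{13}$$

Apply (13) to the maximal nodes with $\Gamma_K=0$, which are disjoint. Minkowski's inequality gives $e_3\le2\sqrt Q$.

The outer leaves $K$ of $\widehat{\mathcal T}_0$ are also disjoint. They satisfy $\Gamma_K\le\tau^2$ and $\|d\|^2_{Z\cap T_K}\le E_\ell(K)$, so

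$$\|d\|_{Z\cap T_K}\le\min\{\tau,E_\ell(K)^{1/2}\}+(A\#T_K/n)^{1/2}+\|\xi\|_{T_K}.$$

Hence $e_4\le H_\ell^{1/2}+2\sqrt Q$.

Collecting terms and using (11), we obtain for every sample

$$\|\hat f_\ell-f\|\le H_\ell^{1/2}+C\Big(n^{-r}+|\bar Y-\mathbb EY|^2+\Xi_{[0,1)}+\frac{J\#\mathcal F}{n}\Big)^{1/2}. \tag{14}$$

In case (a) we have $2^Jn^{-\vartheta}\le2n^{p/2+\delta-\vartheta}$, and in case (b) we have $2^Jn^{-\vartheta}\le n^{-\beta}$. By (12) and Lemma 4.2, the bracket in (14) has expectation $O(n^{-r})$ on $\Omega$. The squared loss never exceeds $Cn^2$, so $\Omega^c$ contributes a negligible amount. Lemma 4.3 now gives both bounds in expectation.

In case (b), the set $\mathcal F$ is empty and $|\bar Y-\mathbb EY|^2+\Xi_{[0,1)}\le2n^{-r}$ outside an event of probability $O(n^{-\beta})$. This follows from (12), Lemma 4.2 and Hoeffding's inequality, and gives the bound in probability. ∎

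#### 4.2.1. Proof of Lemma 4.2

Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)^2\le1+\epsilon$. Let $\Omega$ be the event that $n^{-1}\sum_i\varphi(U_i)^2\le(1+\eta)\|\varphi\|_2^2$ for all $\varphi\in V_J$. Since $1+\sum_{j(I)<J}\psi_I^2\le C2^J$, the bound on $\mathsf P(\Omega^c)$ follows from (3).

We use the inequality $e^{z-z^2/6}\le1+z+z^2/3$ of Delyon [15]. It holds because $\log(1+z+z^2/3)-z+z^2/6$ vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$.

Let $\varphi=\sum_{j(I)<J}c_I\psi_I$ with $|c|=1$, and put $z_i=tY_i\varphi(U_i)$. Then

$$\mathbb Ee^{z_i-z_i^2/6}\le\exp(\mathbb Ez_i+t^2M^2/3),$$

while $\sum_iz_i^2\le(1+\eta)nt^2M^2$ on $\Omega$. By independence,

$$\mathbb E\big[e^{nt\langle c,\xi\rangle}\mathbf 1_\Omega\big]\le e^{(1+\eta)nt^2M^2/2}.$$

If $\#S=k\ge1$, the unit sphere of $\mathbb R^S$ has an $\eta$-net with at most $(3/\eta)^k$ points, and one of them satisfies $\langle c,\xi\rangle\ge(1-\eta)\|\xi\|_S$. Chernoff's bound gives

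$$\mathsf P\big(\Omega\cap\{n\|\xi\|_S^2>2M^2(1+\epsilon)y\}\big)\le(3/\eta)^ke^{-y}.$$

There are at most $4^k$ trees with $k$ nodes rooted at $K$. Take $y=x+k\log(24/\eta)$ and sum over $k\ge1$. This proves the lemma with $A_0=2M^2(1+\epsilon)\log(24/\eta)$. ∎

#### 4.2.2. Proof of Lemma 4.3

The function $x\mapsto\min(\tau^2,x)$ is subadditive. Hence $H_0\le\sum_I\min(\tau^2,d_I^2)$, and (10) and (4) give the bound on $H_0$.

Let $q=2$. At each of the levels $j(K),\dots,j(K)+\ell-1$, the numbers $(\nu_I^{(2)})^2$ with $I\subset K$ add up to at least $E_\ell(K)$. Subadditivity gives

$$\ell\min\{\tau^2,E_\ell(K)\}\le\sum_{I\subset K}\min\{\tau^2,(\nu_I^{(2)})^2\}.$$

Now sum over $K\in\mathcal K$ and apply (10) and (4).

Let $q=\infty$ and $\mu=\tau/\sqrt\ell$. Let $\lambda$ be the largest $|d_I|$ among the terms of $E_\ell(K)$. A minimum is at most any convex combination, so

$$\min\{\tau^2,E_\ell(K)\}\le\frac{\lambda^2\tau^2+\mu^2E_\ell(K)}{\lambda^2+\mu^2}\le\ell\,\Phi_\mu(\lambda)+\sum_{\substack{I\subset K\\ j(I)\ge j(K)+\ell}}\Phi_\mu(|d_I|).$$

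A node attaining $\lambda$ has $\ell$ ancestors at the levels $j(K),\dots,j(K)+\ell-1$, and each of them has $\nu^{(\infty)}\ge\lambda$. The right side is therefore at most $\sum_{I\subset K}\Phi_\mu(\nu_I^{(\infty)})$. Again we sum over $K\in\mathcal K$ and apply (10) and (4). ∎

### 4.3. Proof of Theorem 2.3

We first recall the standard argument showing that every estimator has maximal risk at least $cn^{-r}$. Let $2^j\le n^{p/2}<2^{j+1}$, and consider

$$g=c_0n^{-1/2}\sum_{j(I)=j}z_I\psi_I,\qquad z_I\in\{0,1\}.$$

Then $\sum_I(\nu_I^{(2)})^p\le C_pc_0^p$, so (1) holds for small $c_0$. Condition (2) holds for large $n$, because $\|g\|_2^2\le c_0^2n^{-r}$ and $\gamma p<r$. Also $\|g\|_\infty\to0$.

Let $Y=\pm M$ with conditional mean $g(U)$. If two hypotheses differ in a single $z_I$, the Kullback–Leibler divergence between their $n$-fold products is at most $Cc_0^2$. Assouad's lemma [23, Theorem 2.12] gives a risk of at least $c2^j/n\ge c'n^{-r}$.

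The upper bound in (i) is Theorem 2.2(b) with $\ell=\lfloor\log_2L\rfloor$. If the lower bound failed, then $\mathcal R_{n,q}(L_n)/\rho_{n,q}(L_n)$ would tend to $0$ along some sequence with $n\to\infty$. Along a subsequence, one of the following holds.

- The ratio $\log L_n/\log n$ is bounded away from $0$. Then $\rho_{n,q}(L_n)=O(n^{-r})$, which contradicts the bound just proved.
- The ratio $\log L_n/\log n$ tends to $0$. Then Theorem 2.1 bounds $\mathcal R_{n,q}(L_n)$ from below by a multiple of the second term of $\rho_{n,q}(L_n)$. The bound just proved covers the first term, and we again have a contradiction.

Under the assumptions of (ii), $n^{-r}=o(\Psi_q(\tau_*,\log_2L_n))$. Moreover, $\lfloor\log_2L_n\rfloor$ and $\log_2L_n+h_0$ are both equivalent to $\log_2L_n$. Theorems 2.1 and 2.2(a) show that every limit point of $\mathcal R_{n,q}(L_n)/\Psi_q(\tau_*,\log_2L_n)$ lies between $(1-\varepsilon)^2$ and $(\kappa/\kappa_*)^{2r}$. Let $\varepsilon\downarrow0$ and $\kappa\downarrow\kappa_*$. ∎

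### 4.4. Proof of Equation (8)

In white noise the coarse coefficients would be independent of the bumps. With a random design and bounded responses they are not, and we control the dependence by Lindeberg's replacement method. We return to the notation of Section 4.1.

**Lemma 4.4.** For large $n$ and every $F\in\mathcal G_D$,

$$|\mathsf P_g(F)-\mathsf P_K(F)|\le C\,\frac{m\tau2^j}{\sqrt n}+Cn2^j\exp(-cn2^{-j}).$$

The first term is $n^{\alpha-r+o(1)}$, so (5) and the lemma imply (8).

*Proof.* Put $\tilde g=g-g_K$. For each other active slot $K'$, consider the restrictions to $D_{K'}$ of the functions in $V_j$. For large $j$, they form a translate and dilate of one fixed finite-dimensional space of bounded functions. Choose an orthonormal basis of that space, transport it to each $D_{K'}$, and extend it by zero. Collect all these functions in a vector $v(u)\in\mathbb R^d$. Then

$$d\le C2^j,\qquad |v|^2\le C2^j,\qquad \int vv^\top=\mathrm{Id},\qquad \int\tilde g\,v=0 .$$

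The last identity holds because $g_{K'}$ is supported in $D_{K'}$ and is orthogonal to $V_j$.

The indicator of $F$ is almost surely a function of the observations outside $D$ and of $\mathbf S=\sum_lY_lv(U_l)$. We change the law of one observation at a time from $\mathsf P_K$ to $\mathsf P_g$. At step $i$, the difference between the two laws of $(X_i,\zeta_i,W_i)$ is the signed measure

$$\sigma^{-1}\zeta\,\tilde g(U)\,d\mathsf P_0, \tag{15}$$

which is concentrated on $\{U\in D\}$.

Condition on $(X_l,\zeta_l)$ for all $l\ne i$, and on $W_l$ for those $l\ne i$ with $U_l\notin D$. On $\{U_i\in D\}$ this fixes the observations outside $D$. Given also the $i$-th observation, the probability of $F$ is then $H(Y_iv(U_i))$, where

$$H(t)=\mathbb E\,\chi\Big(t+\sum_{l\ne i,\ U_l\in D}W_lv(U_l)\Big)$$

for some measurable $\chi$ with values in $[0,1]$. The expectation is over the remaining $W_l$.

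Let $\mathbf Q=\sum_{l\ne i}v(U_l)v(U_l)^\top$. By (3), $\mathbf Q\succeq(n/4)\mathrm{Id}$ outside an event of probability $C2^j\exp(-cn2^{-j})$. Suppose that this bound holds. A shift by $t$ in the argument of $\chi$ is produced by shifting each $W_l$ by $z_l=v(U_l)^\top\mathbf Q^{-1}t$, and

$$|z|^2=t^\top\mathbf Q^{-1}t\le4|t|^2/n .$$

The joint density of the $W_l$ is $\mathbf p*\mathbf p*\mathbf p$, where $\mathbf p$ is a product of copies of the cosine-squared density. The coordinate scores of $\mathbf p$ are independent and centered, with a fixed finite variance. Hence $\|\partial_z\mathbf p\|_1\le C|z|$, with $C$ independent of the dimension. Placing one derivative on each convolution factor shows that $H$ is $C^3$, and that

$$\big|H(t)-H(0)-\nabla H(0)^\top t-\tfrac12t^\top\nabla^2H(0)\,t\big|\le Cn^{-3/2}|t|^3 .$$

Substitute $t=(\sigma\zeta+W)v(U)$ and integrate against (15). Under $\mathsf P_0$ the variables $U$, $\zeta$ and $W$ are independent, and all three Taylor terms vanish:

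- the constant term, because $\mathbb E_0\zeta=0$;
- the linear term, because $\int\tilde g\,v=0$;
- the quadratic term, because $\mathbb E_0[\zeta(\sigma\zeta+W)^2]=0$ by symmetry.

The remainder is at most $Cn^{-3/2}2^{3j/2}\|\tilde g\|_1$. By the Cauchy–Schwarz inequality on each window, $\|\tilde g\|_1\le m\tau(w2^{-j})^{1/2}$. Adding the $n$ steps and the $n$ exceptional probabilities proves the lemma. ∎
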